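\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}

\title{Bregman Deviations of Exponential Families\\ by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the time-uniform deviation inequality of Chowdhury, Saux, Maillard and Gopalan for exponential families of arbitrary dimension, with the same hypotheses and constants. Subtracting two Bregman divergences gives a pointwise identity between two joint densities of the sample and an auxiliary parameter. Integrating this identity over the samples that violate the bound for the first time gives the theorem. The proof needs no convex duality, martingale or maximal inequality, and its one tool is Tonelli's theorem. We also deduce the doubly time-uniform inequality used in change detection, by reading the sample backwards.
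\end{abstract}

\section{Introduction}\label{sec:intro}

A learner who decides from the data when to stop sampling needs error bounds that are valid at all sample sizes at once. Such \emph{time-uniform} bounds are basic tools in bandit problems, sequential testing and change detection. Many of them are obtained by the method of mixtures \citep{robbins1970,pena2009,abbasi2011,kaufmann2021}, in which one averages a family of nonnegative martingales and applies the maximal inequality of \citet{ville1939}.

\citet{chowdhury2023} carried out this program for general exponential families. Their main theorem bounds the Bregman divergence between the true parameter and a regularized estimate in terms of a quantity that they introduced, the \emph{Bregman information gain}. Their proof builds a mixture martingale, rewrites it through a Legendre--Fenchel transform, and returns to the Bregman divergence by a duality lemma. The information gain has since appeared in likelihood-based analyses of generalized linear models \citep{emmenegger2023,clerico2025}, which also rest on martingales and Ville's inequality.

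In this work, we prove the theorem by comparing two ways of generating a sample together with an auxiliary parameter $u$. In the first, the sample is drawn from the true distribution, and then $u$ is drawn near the estimate. In the second, $u$ is drawn near the true parameter, and then the sample is drawn with parameter $u$. Wherever the deviation bound fails, the first joint density is at most $\delta$ times the second. A failure has probability at most $1$ in the second experiment, so it has probability at most $\delta$ in the first.

\paragraph{Outline and contributions.}
Section~\ref{sec:families} fixes the notation. Section~\ref{sub:statement} states the theorem and compares our argument with earlier ones, including the classical arguments from which it borrows. Section~\ref{sub:examples} gives two examples. Our contribution is the proof in Section~\ref{sub:proof}, which consists of one subtraction and one exchange of integrals. Section~\ref{sec:change} derives the doubly time-uniform bound as a corollary.

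\section{Exponential Families and Their Bregman Divergence}\label{sec:families}

This section recalls the setting of \citet{chowdhury2023}, whose notation we keep.

\paragraph{Exponential families.}
Let $dx$ be a $\sigma$-finite measure on a space $\cX$, and let $h:\cX\to\bR_+$ and $F:\cX\to\bR^d$ be measurable. We consider the densities
\[
p_\theta(x)=h(x)\,e^{\langle\theta,F(x)\rangle-\cL(\theta)},
\qquad
\cL(\theta)=\log\int_\cX h(x)\,e^{\langle\theta,F(x)\rangle}dx .
\]
The parameter ranges over an open set $\Theta\subset\bR^d$ on which $\cL$ is finite and has an invertible Hessian.\footnote{The family is then minimal, and $\nabla\cL$ is a diffeomorphism from the interior of $\{\cL<\infty\}$ onto an open set \citep{brown1986}. This standard fact serves only to make the estimate in Definition~\ref{def:gain} unique and measurable.}
Under $\bP_\theta$, the observations $X_1,X_2,\dots$ are i.i.d.\ with density $p_\theta$. For a sample $x=(x_1,\dots,x_n)$, write $S_n=\sum_{t=1}^nF(x_t)$ and $p^n_\theta(x)=\prod_{t=1}^np_\theta(x_t)$. Thus, for $u,\theta\in\Theta$,
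\begin{equation}\label{eq:lr}
p_u^n(x)=p_\theta^n(x)\,\exp\big\{\langle u-\theta,S_n\rangle-n(\cL(u)-\cL(\theta))\big\}.
\end{equation}

\paragraph{Bregman divergence.}
The divergence generated by $\cL$ is
\[
\cB_\cL(u,v)=\cL(u)-\cL(v)-\langle u-v,\nabla\cL(v)\rangle .
\]
We use nothing about it beyond this formula.

\section{Time-uniform Bregman Deviations}\label{sec:main}

In this section, we state the deviation inequality, illustrate it, and prove it in full.

\subsection{The deviation inequality}\label{sub:statement}

The following are Definition~2 and Theorem~3 of \citet{chowdhury2023}.

\begin{definition}[Bregman information gain]\label{def:gain}
Given $c>0$, a reference point $\theta_0\in\Theta$ and a sample of size $n$, let $\theta_{n,c}(\theta_0)$ be the solution of
\begin{equation}\label{eq:estimate}
(n+c)\,\nabla\cL\big(\theta_{n,c}(\theta_0)\big)=S_n+c\,\nabla\cL(\theta_0).
\end{equation}
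The Bregman information gain is
\[
\gamma_{n,c}(\theta_0)=\log\frac{\int_\Theta \exp\big(-c\,\cB_\cL(u,\theta_0)\big)\,du}{\int_\Theta \exp\big(-(n+c)\,\cB_\cL(u,\theta_{n,c}(\theta_0))\big)\,du}.
\]
It is well defined when \eqref{eq:estimate} has a solution and both integrals are finite.
\end{definition}

\begin{theorem}[Chowdhury, Saux, Maillard and Gopalan]\label{thm:main}
Let $\theta\in\Theta$, $c>0$ and $\delta\in(0,1]$, and set
\[
\Theta_{n,c}(\delta)=\Big\{\theta_0\in\Theta:\ (n+c)\,\cB_\cL\big(\theta_0,\theta_{n,c}(\theta_0)\big)\le\log\frac1\delta+\gamma_{n,c}(\theta_0)\Big\}.
\]
Provided that the information gain is well defined,
\[
\bP_\theta\big[\exists n\in\bN:\ \theta\notin\Theta_{n,c}(\delta)\big]\le\delta .
\]
\end{theorem}

Only the reference point $\theta_0=\theta$ matters for this event. We therefore abbreviate
\[
\hat\theta_n=\theta_{n,c}(\theta),
\qquad
\Delta_n=(n+c)\,\cB_\cL(\theta,\hat\theta_n)-\gamma_{n,c}(\theta),
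\]
so that $\theta\notin\Theta_{n,c}(\delta)$ means $\Delta_n>\log(1/\delta)$. The empty sample gives $\hat\theta_0=\theta$ and $\Delta_0=0$. Hence the theorem follows from
\begin{equation}\label{eq:goal}
\bP_\theta\big[\exists n\ge1:\ \Delta_n\ge\log(1/\delta)\big]\le\delta .
\end{equation}
If the gain is well defined for some samples only, we count the inequality $\Delta_n\ge\log(1/\delta)$ as false on the others. Our proof of \eqref{eq:goal} covers this case too.

\paragraph{Comparison with earlier proofs.}
The original proof computes the cumulant generating function of $F(X)$, forms exponential martingales, and mixes them against a conjugate prior. It then recenters the resulting integral at the maximizer of a Legendre--Fenchel transform, identifies that transform by a duality lemma, and applies Ville's inequality. The exponential martingales in question are likelihood ratios \citep[Section~4.4]{howard2021}, and the two shortest alternatives that we know both start from this fact.

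The first is the prior-posterior ratio martingale of \citet[Proposition~2.1]{waudby2020}, which \citet{kirschner2025} use to simplify the confidence sets of Gaussian linear regression. To reach Theorem~\ref{thm:main} this way, one computes the conjugate posterior in Bregman form, expresses the ratio as a mixture by Bayes' formula, checks the martingale property, and applies Ville's inequality.

The second, which is the closest to our subject, is the regret analysis of \citet[Sections~2.1, 2.2 and~3.1]{clerico2025}. They show that the likelihood ratio of a sequential forecaster is a martingale, apply Ville's inequality, telescope the losses of the exponential weights forecaster, and bound its regret through the Bregman information gain. Their argument is written for generalized linear models, but it adapts to Theorem~\ref{thm:main} with the regularizer $c\,\cB_\cL(\cdot,\theta)$.

Both routes avoid duality. Both still need a calculation equivalent to Step~1 below, to connect likelihoods with the quantities in the statement. We arrange that calculation so that all their remaining steps, including the proof of the maximal inequality, are replaced by the one display of Step~2. This is possible because we keep $u$ fixed while summing over time. For fixed $u$, the sum is just the probability of a disjoint union under another i.i.d.\ law.

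\paragraph{Origin of the ideas.}
We claim a simpler derivation, and no new probabilistic principle. Step~1 is a form of the conjugacy of \citet{diaconis1979}, and the resulting identity can be read as Bayes' formula, in the manner of \citet{besag1989}. Changing measure at the first crossing time, as in Step~2, is the classical argument for likelihood ratio tests of \citet{wald1945}, used for mixtures by \citet{robbins1970}. The density $\pi_0$ below is the mixing density chosen by \citet{chowdhury2023}, and $e^{\Delta_n}$ is their martingale, although we never need to know this.

\subsection{Illustration on classical families}\label{sub:examples}

The proof treats the two integrands of Definition~\ref{def:gain} as probability densities in $u$. For $n\ge0$ and $x\in\cX^n$, let
\begin{equation}\label{eq:pi}
\pi_n(u\mid x)=\frac{e^{-(n+c)\cB_\cL(u,\hat\theta_n)}}{Z_n},
\qquad
Z_n=\int_\Theta e^{-(n+c)\cB_\cL(v,\hat\theta_n)}\,dv .
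\end{equation}
Since $\hat\theta_0=\theta$, the density $\pi_0(u)$ does not involve the sample, and $\gamma_{n,c}(\theta)=\log(Z_0/Z_n)$. The two examples below are not used in the proof.

\paragraph{Gaussian (unit variance).}
Here $\Theta=\bR$ and $\cL(u)=u^2/2$. The density $\pi_n$ is that of $\cN\big(\frac{S_n+c\theta}{n+c},\frac1{n+c}\big)$, and
\[
\Delta_n=\frac{(S_n-n\theta)^2}{2(n+c)}-\frac12\log\frac{n+c}{c}.
\]
In this case \eqref{eq:goal} is the normal mixture bound of \citet{robbins1970}.

\paragraph{Poisson.}
Here $\Theta=\bR$, $\cL(u)=e^u$, and the mean is $\lambda=e^\theta$. Under $\pi_n$, the variable $e^u$ is Gamma with shape $b_n=S_n+c\lambda$ and rate $n+c$. One finds $Z_n=\Gamma(b_n)(e/b_n)^{b_n}$ and
\[
\Delta_n=n\lambda+\log\frac{\Gamma(b_n)}{\Gamma(c\lambda)}+c\lambda\log(c\lambda)-b_n\log\big((n+c)\lambda\big).
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proof}

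We prove \eqref{eq:goal}, using the densities \eqref{eq:pi}. We may assume $Z_0<\infty$, since otherwise the gain is never defined.

\paragraph{Step 1: A pointwise identity.}
Let $u\in\Theta$, and let $x\in\cX^n$ be a sample for which the gain is well defined. By the definition of $\cB_\cL$ and by \eqref{eq:estimate},
\begin{align*}
(n+c)\big[\cB_\cL(\theta,\hat\theta_n)-\cB_\cL(u,\hat\theta_n)\big]
&=\langle u-\theta,\,S_n+c\nabla\cL(\theta)\rangle-(n+c)(\cL(u)-\cL(\theta))\\
&=\big\{\langle u-\theta,S_n\rangle-n(\cL(u)-\cL(\theta))\big\}-c\,\cB_\cL(u,\theta).
\end{align*}
The term in braces is the exponent in \eqref{eq:lr}. Exponentiate both sides and multiply by $p_\theta^n(x)/Z_0$. Since $e^{\Delta_n}=e^{(n+c)\cB_\cL(\theta,\hat\theta_n)}Z_n/Z_0$, this gives
\begin{equation}\label{eq:identity}
e^{\Delta_n}\;p_\theta^n(x)\,\pi_n(u\mid x)=\pi_0(u)\,p_u^n(x).
\end{equation}

\paragraph{Step 2: Double counting.}
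Let $A_n\subset\cX^n$ be the set of samples for which $\Delta_k\ge\log(1/\delta)$ holds at $k=n$ and at no $k$ with $1\le k<n$. The events $\{(X_1,\dots,X_n)\in A_n\}$, $n\ge1$, partition the event in \eqref{eq:goal}. Being disjoint, they have total probability at most $1$ under every $\bP_u$. Therefore
\begin{align*}
\bP_\theta\big[\exists n\ge1:\ \Delta_n\ge\log(1/\delta)\big]
&=\sum_{n\ge1}\int_{A_n}p_\theta^n(x)\underbrace{\int_\Theta\pi_n(u\mid x)\,du}_{=\,1}\,dx\\
&\le\delta\int_\Theta\pi_0(u)\underbrace{\sum_{n\ge1}\int_{A_n}p_u^n(x)\,dx}_{\le\,1}\,du\ \le\ \delta .
\end{align*}
The first inequality uses \eqref{eq:identity}, the bound $e^{-\Delta_n}\le\delta$ on $A_n$, and Tonelli's theorem. \hfill$\square$

\begin{remark}
The proof does not require $\Theta$ to be convex or to contain $\hat\theta_n$. It is also unchanged if $du$ is replaced, in Definition~\ref{def:gain} and in \eqref{eq:pi}, by any nonzero $\sigma$-finite Borel measure on $\Theta$. This covers the counting measure that \citet{chowdhury2023} use for the Chi-square family.
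\end{remark}

\section{Application: Change Detection in Exponential Families}\label{sec:change}

To detect a change of parameter, \citet{chowdhury2023} compare a confidence set built from $X_1,\dots,X_s$ with one built from $X_{s+1},\dots,X_t$. This calls for a bound that is uniform in both $s$ and $t$, which is their Theorem~5. They prove it by a further supermartingale argument, adapted from \citet{maillard2019}, in which the weight $g$ below is taken to be nondecreasing. It follows directly from \eqref{eq:goal}, with no monotonicity assumption.

\paragraph{Uniformity over all windows.}
For $0\le s<t$, let $\Delta_{s+1:t}$ denote the statistic $\Delta_{t-s}$ computed from the sample $(X_{s+1},\dots,X_t)$.

\begin{corollary}[Doubly time-uniform bound]\label{cor:double}
Let $\delta\in(0,1]$, and let $g>0$ satisfy $\sum_{t\ge1}1/g(t)\le1$. Then
\[
\bP_\theta\Big[\exists\, 0\le s<t:\ \Delta_{s+1:t}\ge\log\frac{g(t)}{\delta}\Big]\le\delta .
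\]
\end{corollary}

\begin{proof}
Fix $t$. The sequence $X_t,X_{t-1},\dots,X_1,X_{t+1},X_{t+2},\dots$ is i.i.d.\ with density $p_\theta$. As $\Delta_n$ depends on the sample only through $S_n$, the statistic of the first $t-s$ terms of this sequence is $\Delta_{s+1:t}$. Apply \eqref{eq:goal} at level $\delta/g(t)\le1$. It shows that, with probability at least $1-\delta/g(t)$, no window ending at $t$ reaches the threshold. A union bound over $t$ finishes the proof.
\end{proof}

\paragraph{False alarms.}
Their test raises an alarm when, for some $s<t$, the set built from $X_1,\dots,X_s$ at level $\delta/2$ is disjoint from the set built from $X_{s+1},\dots,X_t$ at level $\delta/(2g(t))$. If there is no change, Theorem~\ref{thm:main} and Corollary~\ref{cor:double} place $\theta$ in all of these sets with probability at least $1-\delta$. On that event no alarm is raised.

\section{Conclusion}

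The two integrals in the Bregman information gain normalize two densities, and the equation defining the regularized estimate ties these densities to the likelihood through \eqref{eq:identity}. The time-uniform inequality then follows from the fact that a bound can fail for the first time only once. The argument uses that each $p_u^n$ is a probability density. For classes described only by bounds on moment generating functions, the supermartingale formulation remains the natural one.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems}, pages 2312--2320, 2011.

\bibitem[Besag(1989)]{besag1989}
J.~Besag.
A candidate's formula: a curious result in Bayesian prediction.
\emph{Biometrika}, 76(1):183, 1989.

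\bibitem[Brown(1986)]{brown1986}
L.~D. Brown.
\emph{Fundamentals of Statistical Exponential Families}.
Institute of Mathematical Statistics, 1986.

\bibitem[Chowdhury et~al.(2023)]{chowdhury2023}
S.~R. Chowdhury, P.~Saux, O.-A. Maillard, and A.~Gopalan.
Bregman deviations of generic exponential families.
In \emph{Conference on Learning Theory}, PMLR 195:394--449, 2023. arXiv:2201.07306.

\bibitem[Clerico et~al.(2025)]{clerico2025}
E.~Clerico, H.~Flynn, W.~Kot{\l}owski, and G.~Neu.
Confidence sequences for generalized linear models via regret analysis.
arXiv:2504.16555, 2025.

\bibitem[de~la Pe\~na et~al.(2009)]{pena2009}
V.~H. de~la Pe\~na, T.~L. Lai, and Q.-M. Shao.
\emph{Self-Normalized Processes: Limit Theory and Statistical Applications}.
Springer, 2009.

\bibitem[Diaconis and Ylvisaker(1979)]{diaconis1979}
P.~Diaconis and D.~Ylvisaker.
Conjugate priors for exponential families.
\emph{The Annals of Statistics}, 7(2):269--281, 1979.

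\bibitem[Emmenegger et~al.(2023)]{emmenegger2023}
N.~Emmenegger, M.~Mutn\'y, and A.~Krause.
Likelihood ratio confidence sets for sequential decision making.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2311.04402.

\bibitem[Howard et~al.(2021)]{howard2021}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon.
Time-uniform, nonparametric, nonasymptotic confidence sequences.
\emph{The Annals of Statistics}, 49(2):1055--1080, 2021.

\bibitem[Kaufmann and Koolen(2021)]{kaufmann2021}
E.~Kaufmann and W.~M. Koolen.
Mixture martingales revisited with applications to sequential tests and confidence intervals.
\emph{Journal of Machine Learning Research}, 22(246), 2021.

\bibitem[Kirschner et~al.(2025)]{kirschner2025}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y.
Confidence estimation via sequential likelihood mixing.
arXiv:2502.14689, 2025.

\bibitem[Maillard(2019)]{maillard2019}
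O.-A. Maillard.
\emph{Mathematics of Statistical Sequential Decision Making}.
Habilitation thesis, Universit\'e de Lille, 2019.

\bibitem[Robbins(1970)]{robbins1970}
H.~Robbins.
Statistical methods related to the law of the iterated logarithm.
\emph{The Annals of Mathematical Statistics}, 41(5):1397--1409, 1970.

\bibitem[Ville(1939)]{ville1939}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\bibitem[Wald(1945)]{wald1945}
A.~Wald.
Sequential tests of statistical hypotheses.
\emph{The Annals of Mathematical Statistics}, 16(2):117--186, 1945.

\bibitem[Waudby-Smith and Ramdas(2020)]{waudby2020}
I.~Waudby-Smith and A.~Ramdas.
Confidence sequences for sampling without replacement.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.04347.

\end{thebibliography}

\end{document}
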